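# A Prophet Inequality for the Dynamic Traveling Salesman Problem with Returns

Claude

*Autonomous unpublished manuscript*

We study the dynamic traveling salesman problem (TSP) in which the random costs of the arcs leaving a city are seen only on arrival. The benchmark is the a posteriori bound, the expected cost of the best Hamiltonian tour in hindsight. If every city must be visited exactly once, no policy is within a bounded factor of this benchmark. We prove that if the salesman may return to cities, and costs are redrawn at each visit, then a policy attains a factor $O(\log^2 n)$. This holds for all nonnegative cost vectors that have finite means and are mutually independent across cities. It needs no symmetry, triangle inequality or limit on variability. In the same model, some instances force a factor $\Omega(\log n/\log\log n)$. When returns are allowed but costs stay fixed once seen, we obtain a factor $O(\log^4 n)$, provided the arc costs are independent and new better than used.

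*Subject classifications:* traveling salesman problem; prophet inequality; information relaxation; self-repelling walk.

## 1. Introduction

A vehicle that observes traffic as it travels can adapt its route, but the best adaptive policy is rarely computable. Policies are therefore judged against bounds. The simplest bound is obtained by sampling all the random data, solving the resulting deterministic problem and averaging. This *a posteriori* bound is the cost of a prophet who sees everything in advance.

Toriello et al. (2014) introduced a TSP in which each city has a random vector of outgoing arc costs, revealed when the salesman arrives. The a posteriori bound was the strongest one in their experiments. Their heuristic came within a few percent of it when variability was low, but cost almost three times as much on the most variable instances. Their worst-case guarantees assume symmetric, metric optimistic costs. They grow linearly with either the number of cities or the ratio between an arc's largest and smallest cost. The authors asked for a theoretical analysis of the a posteriori bound, and for guarantees under high variability.

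A guarantee against this bound is called a prophet inequality. For minimization, such inequalities generally fail without distributional assumptions, and they fail here even with two customers. However, Toriello et al. also formulate two variants in which cities may be revisited. In one, costs are redrawn at each visit; in the other, they stay fixed.

We show that in the first variant the right to return replaces foresight, up to a polylogarithmic factor, for all independent nonnegative cost vectors with finite means. In this comparison the prophet follows a Hamiltonian tour, as in the definition of the bound, while the salesman follows a closed walk. Our policy visits each city only $O(\log^2 n)$ times with high probability.

The main observation is that the prophet must enter every city exactly once in every realization. Independent fluctuations do not cancel on their own. Thus, wherever chance pushes the salesman around, a cheap hindsight tour certifies that he can also steer cheaply.

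### 1.1. Our Contribution

The results are as follows.

**Section 3.** For independent cost vectors, we show that every set of at least two cities admits a stochastic analogue of a cycle cover. It uses no foresight and costs a constant times the a posteriori bound.

**Section 4.** We combine these covers into a policy for the model with redrawn costs. Its expected cost is $O(\log^2 n)$ times the a posteriori bound, even if the prophet may use the subtour linear programming (LP) relaxation.

**Section 5.** For fixed costs, where the salesman and the prophet face the same realization, we prove a factor $O(\log^4 n)$. This requires independent arcs whose laws are new better than used, a class containing all laws with increasing hazard rate.

**Section 6.** For redrawn costs, we construct instances on which every policy loses a factor $\Omega(\log n/\log\log n)$.

### 1.2. Literature Review

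The a posteriori bound of Toriello et al. (2014) is adapted from Secomandi and Margot (2009). It is an information relaxation without penalties (Brown et al. 2010). Balseiro and Brown (2019) use penalized relaxations to analyze policies for other stochastic problems.

Prophet inequalities originate with Krengel and Sucheston (1977). For minimization, even the selection of one item admits no bounded ratio (Esfandiari et al. 2017). Positive results restrict the distributions (Livanos and Mehta 2022) or give the decision maker additional independent copies (Azar and Biran 2026). The latter work is closest in spirit to ours, although our salesman must pay to travel to each additional draw. Cristi and Oren (2024) study reward-maximizing paths in acyclic graphs, and Gupta et al. (2023) study covering problems with random requirements. We know of no earlier distribution-free prophet inequality for tours with random arc costs.

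With fixed, adversarial costs, the problem becomes online graph exploration, whose benchmark is the best closed walk. Its competitive ratio is constant in undirected graphs (Baligacs et al. 2026) and linear in directed graphs (Foerster and Wattenhofer 2016). Covering by controlled random walks is studied by Nawaz and Ornik (2022), Bukh and Dubroff (2026), and Tung and Ueltzen (2026), without a hindsight benchmark.

Our policy borrows two ideas. Repeated cycle covers on shrinking sets come from Frieze et al. (1982). The walk that combines them is a self-repelling walk (Amit et al. 1983), with an invariant law of the kind used in event-chain Monte Carlo (Bernard et al. 2009). Eberle and Lörler (2025) describe the connection between those two processes.

Section 2 defines the models, and Sections 3 through 6 prove the results above. Section 7 lists open questions. The appendix contains two technical proofs.

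## 2. Problem Formulation and Preliminaries

Let $V:=\{0,1,\dots,n\}$ be the set of cities, where $0$ is the depot, and let $m:=n+1\ge2$. City $i$ has a random cost vector $C_i=(C_{ij}:j\ne i)$ with nonnegative entries and finite means. The vectors $C_0,\dots,C_n$ are mutually independent. Entries of the same vector may be dependent.

The salesman knows the distributions and starts at the depot. At each city he sees the outgoing costs, chooses another city, and pays the cost of that arc. He must visit every city and finish at the depot. Policies may use the observed history and private randomness. We distinguish three models.

- In the *no-return model*, his route must be a Hamiltonian tour.
- In the *resampled model*, he may revisit cities, and each visit to $i$ shows a new independent copy of $C_i$.
- In the *fixed-cost model*, he may revisit cities, and each visit to $i$ shows the same realization of $C_i$.

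Let $\mathscr P$ be the subtour polytope. It consists of the nonnegative arc vectors $z$ with

$$\sum_{j\ne i}z_{ij}=\sum_{j\ne i}z_{ji}=1\quad(i\in V),\qquad \sum_{i\in S,\,j\notin S}z_{ij}\ge1\quad(\varnothing\ne S\subsetneq V).$$

Write $A^{\rm TSP}$ for the expected cost of an optimal Hamiltonian tour under $C$. This is the a posteriori bound, and it is a lower bound on the optimal no-return cost. Our upper bounds use the smaller quantity

$$A:=\mathsf E\Big[\min_{z\in\mathscr P}\sum_{i,j}C_{ij}z_{ij}\Big]\le A^{\rm TSP}.$$

We assume $A>0$, as holds whenever costs are positive. Below, $e_i$ is a unit vector and $x_+=\max\{x,0\}$. Constants in asymptotic notation are absolute, and we do not optimize them.

### 2.1. The Role of Returns and Independence

**Example 1 (No returns).** Let $n=2$ and $0<\varepsilon<1$. The costs $C_{10}$ and $C_{20}$ independently equal $\varepsilon^{-2}$ with probability $\varepsilon$, and equal one otherwise. All other arcs cost one. The prophet pays the high cost only if both return arcs are expensive, so $A^{\rm TSP}\le4$. A no-return policy commits to its last customer on the first move and pays at least $1/\varepsilon$ in expectation.

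**Example 2 (Dependent cities).** Place $m\ge8$ cities on a circle. A single fair coin decides whether the clockwise or the counterclockwise arcs between neighbors cost one. All other arcs cost $m^2$. The best tour in hindsight always costs $m$.

Now resample each city's vector from its marginal law. Until the salesman pays $m^2$, he follows a simple random walk. By Kolmogorov's inequality, this walk stays within distance $m/4$ for $\lfloor m^2/32\rfloor$ steps with probability at least $1/2$. His expected cost is therefore $\Omega(m^2)$.

Example 2 shows that a proof cannot rely only on the marginal law of the prophet's decision at each city. It must use independence within the hindsight problem.

## 3. Stochastic Cycle Covers

### 3.1. Flows and Potentials

A *rule* at city $i$ is a possibly randomized choice $J_i\ne i$ based on $C_i$ alone. A *flow* $f$ assigns to each city a rule $J_i$ and a *load* $x_i\ge0$. Its cost and divergence are

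$$\operatorname{cost}(f)=\sum_i x_i\,\mathsf E[C_{iJ_i}],\qquad (\operatorname{div}f)_i=x_i-\sum_kx_k\,\mathsf P(J_k=i).$$

We scale a flow by scaling its loads. We add flows by adding their loads and mixing their rules in proportion to those loads. Cost, load and divergence are linear under these operations.

A *potential* is a vector $\varphi\in\mathbb R^V$ satisfying

$$\varphi_i\le\mathsf E\Big[\min_{j\ne i}\{C_{ij}+\varphi_j\}\Big],\qquad i\in V.\tag{1}$$

Potentials are closed under adding constants, taking convex combinations, and taking pointwise suprema that are finite. Since (1) implies $\varphi_i-\varphi_j\le\mathsf E[C_{ij}]$, the set $\Phi$ of potentials with $\varphi_0=0$ is compact.

For a vector $d$ with coordinate sum zero, let $W(d)$ be the infimum cost of a flow with divergence $d$. This function is finite, because deterministic rules are available, and it is sublinear. Moreover, (1) is equivalent to $\varphi\cdot\operatorname{div}f\le\operatorname{cost}(f)$ for all flows $f$. A finite sublinear function is the maximum of its linear minorants, so

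$$W(d)=\max_{\varphi\in\Phi}\varphi\cdot d.\tag{2}$$

### 3.2. A Consequence of Independence

A tour through points on a line has length at least their range. The next lemma shows that this remains true, up to a constant, if the departure points are perturbed independently without changing their means. The tour may be chosen after the perturbations are seen.

**Lemma 1.** *Let $G_i$, $i\in V$, be independent integrable random variables with means $\beta_i$. Let $Z$ be any random point of $\mathscr P$, possibly dependent on them. Then*

$$\max_i\beta_i-\min_i\beta_i\le16\,\mathsf E\sum_{i,j}Z_{ij}|G_i-\beta_j|.\tag{3}$$

**Proof.** For $\lambda\in\mathbb R$, define

$$M(\lambda)=\mathsf E\sum_{i,j}Z_{ij}\big|\mathbf 1\{G_i>\lambda\}-\mathbf 1\{\beta_j>\lambda\}\big|.$$

The expectation in (3) equals $\int M$. Put

$$v_i(\lambda)=\min\{\mathsf P(G_i>\lambda),\mathsf P(G_i\le\lambda)\},\qquad v=\sum_iv_i.$$

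By the degree equations, the sum defining $M(\lambda)$ is at least the absolute value of the integer $\#\{i:G_i>\lambda\}-\#\{j:\beta_j>\lambda\}$. Thus $M(\lambda)$ is at least the probability that this integer is odd. Independence gives

$$M\ge\frac12\Big(1-\prod_i(1-2v_i)\Big)\ge\frac{1-e^{-2v}}2.$$

With $B=\{\lambda:v(\lambda)>1/2\}$, it follows that

$$M\ge1/4\ \text{ on }B,\qquad M\ge v/2\ \text{ on }B^c.\tag{4}$$

We cover the interval $(\min\beta,\max\beta)$ by three sets and bound the Lebesgue measure of each.

First, let $B^*$ be the union of all bounded open intervals $I$ with $|I\cap B|>|I|/2$. It contains almost every point of $B$, by the Lebesgue density theorem. Any compact subset of $B^*$ has a finite cover by such intervals in which no point is covered more than twice. This is the usual Hardy–Littlewood covering argument, and it yields

$$|B^*|\le4|B|\le16\int_BM.\tag{5}$$

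Second, let $a_i$ be a median of $G_i$, and let $I_i$ be the closed interval between $a_i$ and $\beta_i$. Suppose $I_i$ contains a point $\lambda_0\notin B^*$. We treat the case $a_i\le\lambda_0\le\beta_i$; the other is symmetric. We have

$$\mathsf E(G_i-\lambda_0)_+=\beta_i-\lambda_0+\mathsf E(\lambda_0-G_i)_+\ge\beta_i-\lambda_0+\frac{\lambda_0-a_i}{2}\ge\frac{|I_i|}{2}.$$

Every bounded interval with endpoint $\lambda_0$ has at least half its length outside $B$. Otherwise a slight enlargement of it would put $\lambda_0$ in $B^*$. Also, $\mathsf P(G_i>\lambda)=v_i(\lambda)$ for $\lambda\ge a_i$. Hence

$$\mathsf E(G_i-\lambda_0)_+\le2\int_{(\lambda_0,\infty)\setminus B}\mathsf P(G_i>\lambda)\,d\lambda\le2\int_{B^c}v_i.$$

Summing over $i$ and using (4), we obtain

$$\sum_{i:\,I_i\not\subseteq B^*}|I_i|\le4\int_{B^c}v\le8\int_{B^c}M.\tag{6}$$

Third, consider $\lambda\in(\min\beta,\max\beta)$ outside $B$ and outside every $I_i$. The set $S=\{i:\beta_i>\lambda\}$ is nonempty and proper. Each $a_i$ lies on the same side of $\lambda$ as $\beta_i$, so $\mathbf 1\{G_i>\lambda\}$ differs from $\mathbf 1\{\beta_i>\lambda\}$ with probability $v_i(\lambda)$. Therefore $\{i:G_i>\lambda\}=S$ with probability at least $1/2$.

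On that event, the sum defining $M(\lambda)$ is the total weight of $Z$ entering and leaving $S$, which is at least two. Thus $M(\lambda)\ge1$, and these values of $\lambda$ have measure at most $\int_{B^c}M$. Adding this to (5) and (6) proves (3). □

Applications of Lemma 1 on disjoint sets of cities can be added, much like disjoint cuts in the dual of the subtour LP.

**Lemma 2.** *Let $\psi$ be a potential. Let $\beta^1,\dots,\beta^k\in\mathbb R_+^V$ have disjoint supports. Suppose each $\beta^u$ has a zero coordinate and each $\psi+\beta^u$ is a potential. Then*

$$\sum_u\max_i\beta_i^u\le32A.$$

**Proof.** Put $\mu_i=\min_{j\ne i}\{C_{ij}+\psi_j\}$ and define reduced costs

$$R_{ij}=(C_{ij}+\psi_j-\mu_i)+(\mathsf E\mu_i-\psi_i).$$

Both terms are nonnegative, and $R_{ij}$ depends only on $C_i$. Let $Z$ be an optimal vertex of $\mathscr P$ for $C$, with ties broken in a fixed order. The degree equations give

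$$\mathsf E\sum_{i,j}R_{ij}Z_{ij}=A-\mathsf E\sum_i(\mu_i-\mathsf E\mu_i)=A.\tag{7}$$

Fix $\beta=\beta^u$. Since $\psi+\beta$ is a potential, $\mathsf E\min_j\{R_{ij}+\beta_j\}\ge\beta_i$. We can therefore choose constants $t_i\in[0,1]$ so that

$$G_i=t_i\min_{j\ne i}\{R_{ij}+\beta_j\}$$

has mean $\beta_i$, taking $t_i=0$ when $\beta_i=0$. These variables are independent and satisfy

$$(G_i-\beta_j)_+\le R_{ij}\mathbf 1\{\beta_i>0\}.$$

The degree equations also give $\mathsf E\sum_{i,j}Z_{ij}(G_i-\beta_j)=0$, so the positive and negative parts contribute equally. By Lemma 1,

$$\max_i\beta_i\le32\,\mathsf E\sum_{i,j}Z_{ij}(G_i-\beta_j)_+\le32\,\mathsf E\sum_{i:\beta_i>0}\sum_jR_{ij}Z_{ij}.$$

Sum over $u$, and use the disjoint supports and (7). □

### 3.3. Existence of Cheap Covers

Let $U\subseteq V$ with $|U|\ge2$. A *stochastic cycle cover* of $U$ consists of numbers $y_{uv}\ge0$, for distinct $u,v\in U$, and flows $f^u$, for $u\in U$, such that

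$$\sum_vy_{uv}=\sum_vy_{vu}\ge1,\qquad u\in U,\tag{8a}$$

$$\operatorname{div}f^u=\sum_vy_{uv}(e_u-e_v),\qquad u\in U.\tag{8b}$$

Thus each city of $U$ sends at least one unit to the other cities of $U$, and receives as much as it sends. The flows may pass through any city. The cost and loads of the cover are those of $\sum_uf^u$, which has divergence zero.

**Proposition 1.** *Every $U\subseteq V$ with $|U|\ge2$ has a stochastic cycle cover with cost at most $65A$ and load at most $65$ at every city.*

**Proof.** We first show that the infimum cost $\omega$ of a cover is at most $64A$.

By (2),

$$\omega=\inf_y\ \max_{(\varphi^u)\in\Phi^U}\sum_{u,v}y_{uv}(\varphi^u_u-\varphi^u_v),$$

where $y\ge0$ satisfies (8a). Since $\Phi^U$ is compact and convex, the minimax theorem lets us exchange the two operations. Fix maximizing potentials $\varphi^u$. Duality for the remaining finite LP in $y$ gives numbers $h_u\ge0$ and $p_u\in\mathbb R$ with

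$$\sum_uh_u=\omega,\qquad h_u+p_u-p_v\le\varphi^u_u-\varphi^u_v\quad(u\ne v).$$

After adding a constant to each $\varphi^u$, we have

$$\varphi^u_u=p_u+h_u,\qquad\varphi^u_v\le p_v\quad(v\in U\setminus\{u\}).\tag{9}$$

Let $\psi$ be the pointwise supremum of all potentials that are at most $p$ on $U$. It is finite and is a potential. By (9), $\psi\ge\varphi^u-h_u$ for every $u$, so $\psi=p$ on $U$.

For distinct $u,v$ with $h_u,h_v>0$, the vector

$$\frac{\varphi^u/h_u+\varphi^v/h_v-1}{1/h_u+1/h_v}$$

is a potential. By (9) it is at most $p$ on $U$, and hence at most $\psi$ everywhere. Equivalently,

$$\frac{\varphi^u-\psi}{h_u}+\frac{\varphi^v-\psi}{h_v}\le1.$$

It follows that the vectors $\beta^u=(\varphi^u-\psi-h_u/2)_+$, for $h_u>0$, have disjoint supports. Each equals $h_u/2$ at $u$ and vanishes on $U\setminus\{u\}$. Also, $\psi+\beta^u=\max\{\psi,\varphi^u-h_u/2\}$ is a potential. Lemma 2 gives $\omega\le64A$.

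To control the loads, take nonnegative weights $w_*$ and $(w_i)_{i\in V}$ with total one. The instance with costs $w_*C_{ij}/A+w_i$ has independent cost vectors and LP benchmark one. Applying the bound just proved to that instance gives

$$\inf_{\text{covers}}\Big\{w_*\frac{\text{cost}}A+\sum_iw_i\,\text{load}_i\Big\}\le64.$$

The vectors $(\text{cost}/A,\text{load})$ of covers form a convex set. If this set missed $(-\infty,65)^{m+1}$, a separating hyperplane would give weights for which the infimum is at least $65$, a contradiction. □

## 4. A Self-Repelling Policy

We can now state the main result.

**Theorem 1.** *Suppose $C_0,\dots,C_n$ are mutually independent and nonnegative, with finite means and $A>0$. In the resampled model, there is a policy with expected cost*

$$O(\log^2m)\,A\le O(\log^2m)\,A^{\rm TSP}.$$

*With probability at least $1-m^{-6}$, it leaves no city more than $T$ times, where $T=O(\log^2m)$ is an integer depending only on $m$.*

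Following a single cover is not enough, since it may be disconnected or may produce a slow random walk. We use $O(\log m)$ covers and switch their flows on and off to keep visits balanced.

### 4.1. A Hierarchy of Covers

Set $U_1=V$. While $|U_k|\ge2$, take a cover of $U_k$ from Proposition 1. For $u\in U_k$, put $b_u=\sum_vy_{uv}$, and let $q_u$ be the probability vector on $U_k\setminus\{u\}$ with entries $y_{uv}/b_u$. Choose $D_k\subseteq U_k$ such that

$$|D_k|\ge|U_k|/8,\qquad q_u(D_k)\le1/2\quad(u\in D_k).\tag{10}$$

To find this set, include each city of $U_k$ in $S$ independently with probability $1/4$. Since $q_u$ gives no mass to $u$, the sum $\sum_{u\in S}(1-2q_u(S))$ has mean $|U_k|/8$. Take an outcome at least this large, and let $D_k=\{u\in S:q_u(S)\le1/2\}$.

By (10), $U_{k+1}:=U_k\setminus D_k$ is nonempty. After $L\le8\ln m$ steps, a single city $r$ remains.

Each $u\ne r$ belongs to exactly one set $D_k$. From now on, $q_u$ denotes the vector from that step. Let $g^u=f^u/b_u$, also from that step, so that

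$$\operatorname{div}g^u=e_u-q_u.$$

Let $g^*$ be the sum of all remaining flows of the $L$ covers, including the portions $(1-1/b_u)f^u$. Then $g^*+\sum_{u\ne r}g^u$ has divergence zero, cost at most $65LA$, and loads at most $65L$.

For $\eta\in\mathbb R^{V\setminus\{r\}}$, define

$$f(\eta)=g^*+\sum_{u\ne r}(1+\operatorname{sgn}\eta_u)\,g^u.$$

This flow has cost at most $130LA$ and loads at most $130L$. Its divergence is

$$\operatorname{div}f(\eta)=\sum_{u\ne r}\operatorname{sgn}(\eta_u)(e_u-q_u).\tag{11}$$

### 4.2. The Policy

We define a process $X(t)\in V$ using an artificial continuous clock. The clock only randomizes decisions, and its running time costs nothing. Let $\ell_i(t)$ be the clock time spent at $i$ up to time $t$.

Choose $X(0)$ uniformly. Independently, choose $\eta(0)$ with density

$$\rho(\eta)=\prod_{u\ne r}\tfrac12e^{-|\eta_u|},$$

and set

$$\eta_u(t)=\eta_u(0)+\ell_u(t)-q_u\cdot\ell(t).\tag{12}$$

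At city $i$, the process departs at a rate equal to the load of $f(\eta(t))$ at $i$. On departure, it applies that flow's rule to the cost vector drawn for the current visit. The departure time does not depend on that vector. Informally, $g^u$ is switched on when $u$ has received more time than the cities to which it sends flow.

The salesman simulates this process, drawing costs himself, until it first occupies the depot. From then on he follows it using the real draws. He stops when he has visited every city and is back at the depot. Let $\Theta$ be the clock time at which he stops.

**Lemma 3.** *At every time $t$, the city $X(t)$ is uniform on $V$, the vector $\eta(t)$ has density $\rho$, and the two are independent.*

The proof is in the appendix. The next lemma turns this invariance into a bound on coverage.

**Lemma 4.** *Let $h>0$, and divide $[0,15hm]$ into three equal intervals. With probability at least $1-8m^5e^{-h/4}$, the process spends between $h$ and $9h$ time units at every city in each interval.*

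**Proof.** Consider the auxiliary Markov chain that moves from $u\ne r$ according to $q_u$ and stops at $r$. Let $\gamma_{vu}$ be its expected number of visits to $u\ne r$ when started at $v$.

By (10), each step from $D_k$ enters $U_{k+1}$ with probability at least $1/2$. The chain never leaves $U_{k+1}$ afterwards. Hence $\sum_{u\in D_k}\gamma_{vu}\le2$, which gives

$$\gamma_{vu}\le2,\qquad\sum_u\gamma_{vu}^2\le4L.$$

Put $s_v(t)=\sum_u\gamma_{vu}\eta_u(t)$. Telescoping the values of $\ell(t)$ along the auxiliary chain and using (12), we obtain

$$\ell_v(t)-\ell_r(t)=\sum_u\gamma_{vu}\big(\ell_u(t)-q_u\cdot\ell(t)\big)=s_v(t)-s_v(0).\tag{13}$$

By Lemma 3 and the inequality $(1-x)^{-1}\le e^{2x}$ on $[0,1/4]$,

$$\mathsf E\,e^{\pm s_v(t)/4}=\prod_u\big(1-\gamma_{vu}^2/16\big)^{-1}\le e^{L/2}\le m^4.$$

Thus $\mathsf P(|s_v(t)|>h)\le2m^4e^{-h/4}$. With the stated probability, $|s_v|\le h$ for every city at all four endpoints of the intervals.

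On this event, (13) shows that the times spent at any two cities during one interval differ by at most $4h$. Their average is $5h$, which proves the claim. □

**Proof of Theorem 1.** On the event of Lemma 4, the process occupies the depot in the first interval, every city in the second, and the depot in the third. Consequently,

$$\mathsf P(\Theta>15hm)\le8m^5e^{-h/4},\qquad h>0.\tag{14}$$

In state $(i,\eta)$, expected cost accrues at a rate equal to city $i$'s contribution to $\operatorname{cost}(f(\eta))$. This rate is always at most $130LA$. By Lemma 3, its mean at any fixed time is at most $130LA/m$.

Put $h_0=60\ln m$ and $t_0=15h_0m$. By (14),

$$\int_{t_0}^\infty\mathsf P(\Theta>t)\,dt\le480m^{-9}\le1.$$

Even if we charge for the simulated initial segment, the expected cost is at most

$$\frac{130LA}{m}\,t_0+130LA\int_{t_0}^\infty\mathsf P(\Theta>t)\,dt\le130LA\,(15h_0+1)=O(\log^2m)A.$$

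It remains to count departures. With probability at least $1-8m^{-10}\ge1-m^{-7}$, we have $\Theta\le t_0$ and $\ell_i(t_0)\le27h_0$ for all $i$. Departure rates are at most $1040\ln m$. The number of departures from a city during its first $27h_0$ units of clock time is therefore dominated by a Poisson variable with mean

$$\nu=1040\ln m\cdot27h_0.$$

This variable exceeds $T:=\lceil2\nu\rceil$ with probability at most $e^{-\nu/3}\le m^{-8}$. A union bound gives total failure probability at most $2m^{-7}\le m^{-6}$. □

The construction is efficient when each $C_i$ is given by a finite list of rational scenarios and probabilities. A flow then has a variable for each city, scenario and outgoing arc. For a given city and scenario, these variables sum to the load times the scenario's probability. A cheapest cover with loads at most $65$ is thus found by an LP of polynomial size, without knowing $A$. The sets $D_k$ can be found by conditional expectations, and the clock can be simulated by thinning a Poisson process.

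## 5. Costs Fixed at the First Visit

In the fixed-cost model, a return provides no new draw. For a broad class of distributions, however, one draw can be split into as many as Theorem 1 needs.

A nonnegative random variable $Y$ is *new better than used* (NBU) if

$$\mathsf P(Y>s+t)\le\mathsf P(Y>s)\,\mathsf P(Y>t),\qquad s,t\ge0.\tag{15}$$

This class contains constants and all distributions with increasing hazard rate, including the uniform, exponential and truncated normal distributions (Barlow and Proschan 1975). We use the following standard facts, which are proved in the appendix.

**Lemma 5.** *If $Y$ is NBU with finite mean $\bar y>0$, then $\mathsf E[Y^2]\le2\bar y^2$, and $\mathsf P(Y\le t)\le t/\bar y$ for all $t>0$.*

**Theorem 2.** *Suppose all arc costs are mutually independent and NBU, with finite means and $A>0$. Their distributions may differ. In the fixed-cost model, there is a policy with expected cost $O(\log^4m)A$.*

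**Proof.** Let $T$ be as in Theorem 1. Define an auxiliary instance with independent arc costs $\widetilde C_{ij}$ by

$$\mathsf P(\widetilde C_{ij}>c)=\mathsf P(C_{ij}>c)^{1/T}.$$

The minimum of $T$ independent copies of $\widetilde C_{ij}$ has the law of $C_{ij}$. By (15), $\mathsf P(\widetilde C_{ij}>c)\le\mathsf P(TC_{ij}>c)$. The LP benchmark $\widetilde A$ of the auxiliary instance therefore satisfies $A\le\widetilde A\le TA$.

When the salesman first sees $C_{ij}$, he samples $T$ copies of $\widetilde C_{ij}$ from their joint conditional law given that their minimum is $C_{ij}$. Unconditionally, all these copies are independent. He runs the policy of Theorem 1 for the auxiliary instance, using the $k$th copies for his $k$th departure from a city. Each real arc costs no more than its copy. These moves therefore have expected cost at most

$$O(\log^2m)\widetilde A=O(\log^4m)A.$$

With probability at most $m^{-6}$, the policy requires more than $T$ departures from some city. He then switches to a fixed closed walk $Q$. This walk joins $0,1,\dots,n,0$ by shortest paths for the mean costs $\bar c$. He can finish from any city by traversing $Q$ at most twice.

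Let $\bar A=\min_{z\in\mathscr P}\bar c\cdot z$. Every point of $\mathscr P$ supports a unit network flow between any two cities, so each of these shortest paths costs at most $\bar A$. By Lemma 5 and a union bound, $C\ge\bar c/(2m^2)$ with probability at least $1/2$. Thus $\bar A\le4m^2A$, and the cost $C(Q)$ has mean at most $4m^3A$.

Lemma 5 and Minkowski's inequality give $(\mathsf E[C(Q)^2])^{1/2}\le4\sqrt2\,m^3A$. By Cauchy–Schwarz, the switch adds at most

$$2m^{-3}\cdot4\sqrt2\,m^3A\le12A$$

to the expected cost. □

## 6. A Lower Bound

The factor in Theorem 1 cannot be made constant, regardless of computational effort. The prophet can arrange to finish each region at a city with a cheap exit. The salesman must look for an exit after he finishes, and this loss recurs at every scale.

**Theorem 3.** *For infinitely many $m$, there are instances with mutually independent, finitely supported cost vectors and costs in $[1,m]$ on which every policy in the resampled model has expected cost*

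$$\Omega\Big(\frac{\log m}{\log\log m}\Big)A^{\rm TSP}.$$

**Proof.** Let $k\ge2$, $K=\lceil2\ln k\rceil$ and $m=K2^k$. Partition the cities into level-zero blocks of size $K$. For $j=1,\dots,k$, pair the level-$(j-1)$ blocks to form level-$j$ blocks. The level of an arc is the lowest level at which its endpoints share a block.

Each draw at a city selects a *range* $H\in\{0,\dots,k\}$, with $\mathsf P(H\ge j)=2^{-j}$ for $0\le j\le k$. An outgoing arc of level $j$ costs one if $j\le H$, and $2^j$ otherwise.

*The prophet's cost.* In each block we build a Hamiltonian path that ends at a city of maximum range. At level zero, any order with such a last city will do. At level $j\ge1$, concatenate the paths of the two halves, placing the half with the larger maximum range second.

The joining arc costs one if both halves contain a city of range at least $j$. This fails with probability at most

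$$2(1-2^{-j})^{K2^{j-1}}\le2e^{-K/2}\le2/k.$$

Closing the final path costs at most $2^k$. Hence

$$A^{\rm TSP}\le m+\sum_{j=1}^k2^{k-j}\cdot\frac2k\cdot2^j+2^k\le4m.$$

*The salesman's cost.* Consider a policy with finite expected cost. For each block $B$ of level $j\ge1$, consider the first arrival at which one of its halves, $B'$, has been completely visited. The salesman is then in $B'$ and must eventually leave it. Charge to $B$ all moves from that moment up to and including his first exit from $B'$.

No move is charged twice. At the start of the charge, $B'$ is the largest completed block containing the current city, so this arrival determines $B$. No new city is visited before the exit, so no other charge begins in the meantime.

The ranges drawn from the start of the charge onward are independent of the earlier history and identically distributed. Let $\tau$ be the index of the first that is at least $j$. It is geometric with parameter $2^{-j}$. An exit before draw $\tau$ costs at least $2^j$. Otherwise the salesman makes at least $\tau$ charged moves, each costing at least one. The expected charge is therefore at least

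$$\mathsf E\min\{\tau,2^j\}=2^j\big(1-(1-2^{-j})^{2^j}\big)\ge2^{j-1}.$$

There are $2^{k-j}$ blocks of level $j$, so the policy costs at least $k2^{k-1}=km/(2K)$. Its ratio to $A^{\rm TSP}$ is at least $k/(8K)=\Omega(\log m/\log\log m)$. □

## 7. Conclusions

With returns and resampling, and with costs independent across cities, the worst ratio between the optimal dynamic cost and the a posteriori bound lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. The upper bound does not depend on the variability of the costs. Since the a posteriori bound is at most the optimal no-return cost, our policies satisfy the same guarantees relative to that optimum.

We have not determined the exact order of the ratio. Our proof uses independence in the hindsight problem only through Proposition 1, and pays separately for each cover. Sharing this cost among the covers is one possible route to a smaller factor.

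For fixed costs, it remains open whether a polylogarithmic guarantee holds for arbitrary independent cost vectors. It is also open whether Theorem 2 extends to a prophet who may revisit cities.

Finally, our constants are too large to explain the small gaps observed on moderate instances. The LPs for the covers give instance-specific guarantees through the proof of Theorem 1, and they may be a useful starting point for practical policies.

## Appendix. Remaining Proofs

**Proof of Lemma 3.** Let $a_{ij}(\eta)$ be the jump rate from $i$ to $j$ under $f(\eta)$. Put $a_i^+=\sum_ja_{ij}$ and $a_i^-=\sum_ja_{ji}$. These rates are bounded, and $a_i^+-a_i^-=(\operatorname{div}f(\eta))_i$.

While $X(s)=i$, coordinate $\eta_u$ moves with velocity $(e_u-q_u)_i$. By (11), for almost every such $s$,

$$\frac d{ds}\ln\rho(\eta(s))=-\sum_u\operatorname{sgn}(\eta_u(s))(e_u-q_u)_i=a_i^-(\eta(s))-a_i^+(\eta(s)).\tag{16}$$

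Consider a trajectory on $[0,t]$ with successive cities $i_0,\dots,i_k$ and jump times $t_1<\dots<t_k$. Its joint density with $\eta(0)$ is

$$\frac{\rho(\eta(0))}{m}\exp\Big(-\int_0^ta^+_{X(s)}(\eta(s))\,ds\Big)\prod_{l=1}^ka_{i_{l-1}i_l}(\eta(t_l)).$$

By (16), this equals

$$\frac{\rho(\eta(t))}{m}\Big[\exp\Big(-\int_0^ta^-_{X(s)}(\eta(s))\,ds\Big)\prod_{l=1}^ka_{i_{l-1}i_l}(\eta(t_l))\Big].$$

The bracket is the density of the reversed trajectory for another process. That process starts at $(i_k,\eta(t))$, has the opposite velocities, and jumps from $i$ to $j$ at rate $a_{ji}$. Its rates are bounded, so for each starting state its trajectory densities sum and integrate to one.

For fixed cities and jump times, the map $\eta(0)\mapsto\eta(t)$ is a translation and has unit Jacobian. Changing variables and integrating over trajectories shows that $(X(t),\eta(t))$ has density $\rho/m$. □

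**Proof of Lemma 5.** Write $S(t)=\mathsf P(Y>t)$. By (15),

$$\mathsf E[Y^2]=2\int_0^\infty\!\!\int_0^\infty S(s+t)\,ds\,dt\le2\bar y^2.$$

The second claim is immediate if $S(t)=1$. Otherwise,

$$\bar y\le t\sum_{k\ge0}S(kt)\le t\sum_{k\ge0}S(t)^k=\frac{t}{\mathsf P(Y\le t)}.\qquad\square$$
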